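# A SHORT PROOF, BY BINARY SEARCH, OF THE $O(q\log n)$ BOUND FOR GENERALIZED ISOTONIC MEDIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized isotonic median regression (GIMR) asks for $n$ bounded values that minimize a sum of convex piecewise linear deviation functions and of linear penalties on the rises and falls between consecutive values. Hochbaum and Lu proved that it can be solved in $O(q\log n)$ time, where $n\ge2$ and $q=\Omega(n)$ is the total number of breakpoints. We give a short, self-contained proof of their theorem. Each variable performs a binary search on the sorted breakpoints, and one step of all $n$ searches is decided by minimizing the objective with two candidate values per variable. Correctness follows from one elementary lemma. The algorithm uses only arrays, and its analysis needs no amortization.

**Key words.** isotonic median regression, fused lasso, total variation, binary search

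**AMS subject classifications.** 90C25, 90C27, 62G08

## 1. Introduction.

Estimates of a sequence of parameters are often expected to stay close to noisy observations while being nearly monotone, or while changing little from one position to the next. Hochbaum and Lu [5] model this trade-off by the problem

$$
\text{(GIMR)}\qquad
\begin{aligned}
\min_{x_1,\dots,x_n}\ &\sum_{i=1}^n f_i^{pl}(x_i)+\sum_{i=1}^{n-1}d_{i,i+1}(x_i-x_{i+1})_+ +\sum_{i=1}^{n-1}d_{i+1,i}(x_{i+1}-x_i)_+\\
\text{s.t. }\ &\ell_i\le x_i\le u_i,\quad i=1,\dots,n.
\end{aligned}
\tag{1.1}
$$

Here $(\alpha)_+=\max\{\alpha,0\}$, the coefficients $d_{i,j}$ of the *separation terms* are nonnegative, and $\ell_i\le u_i$ are real numbers. The *deviation function* $f_i^{pl}$ is convex and piecewise linear with $q_i$ breakpoints, and $q=\sum_i q_i$. Special cases include isotonic median regression and the weighted fused lasso with absolute value or quantile loss.

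The main result of [5], Theorem 6.1 there, is that GIMR can be solved in $O(q\log n)$ time, under the convention $q=\Omega(n)$ of [5, section 1.3]. Our purpose is to give a simpler proof.

### 1.1. Earlier algorithms.

**Updating a minimum cut.** The proof in [5] starts from Hochbaum's threshold theorem [4], which identifies the level sets of an optimal solution with minimum cuts. It follows these cuts through all $q$ breakpoints. A series of lemmas locates each change of the cut, and red-black trees and dynamic paths make the updates fast.

**Passing convex functions along the path.** The simplest earlier route we know is the dynamic program of Johnson [7], in the form given by Kolmogorov, Pock, and Rolínek [8, section 4.2]. See also Rote [10] and Yu, Chen, and Li [13]. One shows that eliminating a variable truncates the derivative of a convex value function. The jumps of this derivative are stored in a double-ended priority queue, and each truncation deletes or modifies jumps at both ends. The bound stated in [8] is $O(n\log n)$ when every $q_i=O(1)$. Applied directly to GIMR the method takes $O(q\log q)$ time. It reaches $O(q\log n)$ with a further device, such as queuing only the outermost surviving breakpoints of each function.

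**Bisecting the range of values.** Our algorithm belongs to this family. Bisection by means of binary subproblems appears in the work of Hochbaum [4], Hochbaum and Queyranne [6], Ahuja and Orlin [1], Chambolle [2], and Darbon and Sigelle [3]. Kuthe and Rahmann [9] use interval halving to approximate the quadratic fused lasso on trees. Two precedents are especially close. Stout [11] computes $\ell_1$ isotonic regressions by repeatedly restricting the variables to two consecutive data values. Kolmogorov, Pock, and Rolínek [8, section 1.1] note that Hochbaum's method, splitting at median breakpoints, takes $O(n\log n)$ time on trees when every $q_i=O(1)$.

### 1.2. Summary of results.

We prove that, for $n\ge2$, GIMR can be solved with $O((q+n)\log n)$ arithmetic operations and comparisons. For $q=\Omega(n)$ this is the theorem of [5].

Neither the bound nor the idea of bisection is new. Our contribution is a form of bisection with a very short complete proof, together with a count that gives the bound for arbitrary $q_i$. Every round minimizes the same objective over two candidates per variable. No subproblems are split off, no costs are updated, and ties are broken arbitrarily. Compared with the dynamic program of [8], each value function is replaced by two numbers. This removes the truncation formula, the priority queue with its update procedures, and the amortized analysis.

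Our one lemma is a form of the threshold theorem of [4], and we prove it directly by an exchange argument. The argument uses the compatibility of separation terms with order-preserving maps, which is also exploited in [12].

### 1.3. Overview.

Section 2 prepares the input. Section 3 shows how to halve the ranges of all variables at once. Section 4 gives the algorithm and proves the theorem, and section 5 concludes. No proof relies on a cited result.

## 2. Notation and preliminaries.

Logarithms are to base 2. Arithmetic operations and comparisons take unit time. As in [5], each $f_i^{pl}$ is given by its sorted breakpoints and its slopes $w_{i,0},\dots,w_{i,q_i}$. Its additive constant is immaterial. Different functions may share breakpoints. Let $A=\{(i,i+1),(i+1,i):1\le i<n\}$.

Following [5], we turn the bounds into penalties. Put $M=1+\max_{i,j}|w_{i,j}|+\sum_{(i,j)\in A}d_{i,j}$, and define the convex functions

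$$
f_i(\alpha)=f_i^{pl}(\alpha)+M(\ell_i-\alpha)_+ +M(\alpha-u_i)_+,
$$

$$
F(x)=\sum_{i=1}^n f_i(x_i)+\sum_{(i,j)\in A}d_{i,j}(x_i-x_j)_+ .
$$

If $x_i$ is at distance $\delta>0$ from $[\ell_i,u_i]$, moving it to the nearer endpoint saves $M\delta$ in penalty and adds at most $(M-1)\delta$ to the other terms. On the compact feasible box, $F$ equals the objective of (1.1). Hence $F$ attains its minimum over $\mathbb R^n$, and its minimizers are exactly the optimal solutions of GIMR.

## 3. Halving all ranges at once.

Suppose that each variable $x_i$ is given two *candidates* $s_i<t_i$. Call a point of $\prod_i\{s_i,t_i\}$ a *corner*. A *best corner* is one that minimizes $F$ among all corners.

### 3.1. Finding a best corner.

For $\alpha\in\{s_i,t_i\}$, let $C_i(\alpha)$ be the least sum of the terms of $F$ involving only $x_1,\dots,x_i$, over corners with $x_i=\alpha$. Then $C_1(\alpha)=f_1(\alpha)$ and

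$$
C_i(\alpha)=f_i(\alpha)+\min_{\beta\in\{s_{i-1},t_{i-1}\}}\big\{C_{i-1}(\beta)+d_{i-1,i}(\beta-\alpha)_+ +d_{i,i-1}(\alpha-\beta)_+\big\}.
\tag{3.1}
$$

Tracing the choices back from the smaller of $C_n(s_n)$ and $C_n(t_n)$ yields a best corner. This takes $O(n)$ time plus two evaluations of each $f_i$.

### 3.2. What a best corner reveals.

A best corner tells every variable on which side of its candidates to continue the search.

**Lemma 3.1.** *Let $I_1,\dots,I_n$ be compact intervals whose product $P$ contains a minimizer of $F$. Let $s_i<t_i$ be candidates in $I_i$ such that*

(a) *each $f_i$ is affine on $[s_i,t_i]$;*

(b) *any two variables have either disjoint intervals or the same candidates.*

*Then for any best corner $y$ there is a minimizer $x\in P$ of $F$ such that, for all $i$,*

$$
x_i\le s_i\ \text{ if } y_i=s_i,\qquad x_i\ge t_i\ \text{ if } y_i=t_i. \tag{3.2}
$$

*Proof.* The minimizers in $P$ form a nonempty compact set. Let $x$ be one nearest to $y$ in Euclidean distance, and suppose that (3.2) fails at an index $p$.

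Round $x$ to a corner $z$ as follows. Set $z_i=s_i$ if $x_i\le s_i$, and $z_i=t_i$ if $x_i\ge t_i$. Round all remaining coordinates up if $y_p=s_p$, and all of them down if $y_p=t_p$. Then $z_p\ne y_p$. Moreover,

$$
z_i<z_j\quad\Longrightarrow\quad x_i<x_j. \tag{3.3}
$$

Indeed, by (b), either $x_i$ and $x_j$ are rounded within disjoint intervals, or they are rounded by the same nondecreasing map.

Let $v=y-z\neq0$. If $v_i>0$, then $z_i=s_i$, so $x_i<t_i=y_i$. If $v_i<0$, then $z_i=t_i$, so $x_i>s_i=y_i$. Thus, for small $\varepsilon>0$, the point $x+\varepsilon v$ lies in $P$ and is strictly nearer to $y$ than $x$ is. We claim that, for small $\varepsilon>0$,

$$
F(x+\varepsilon v)-F(x)\ \le\ F(z+\varepsilon v)-F(z)\ \le\ 0. \tag{3.4}
$$

The second inequality holds because $F$ is convex and $F(z+v)=F(y)\le F(z)$. We check the first term by term.

- *The term $f_i$.* If $v_i>0$, then $x_i<t_i$. By convexity and (a), the slope of $f_i$ just to the right of $x_i$ is at most its slope on $[s_i,t_i]$, which is where $z_i$ moves. The case $v_i<0$ is symmetric, and if $v_i=0$ nothing changes.
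- *A term $(x_i-x_j)_+$ with $z_i\ne z_j$.* By (3.3), the differences $x_i-x_j$ and $z_i-z_j$ are nonzero and have the same sign. The term therefore changes by the same amount at $x$ as at $z$.
- *A term $(x_i-x_j)_+$ with $z_i=z_j$.* The change at $z$ is $\varepsilon(v_i-v_j)_+$. The change at $x$ is no larger, since $(\alpha+\beta)_+\le\alpha_+ +\beta_+$.

As all $d_{i,j}\ge0$, this proves (3.4). So $x+\varepsilon v$ is a minimizer in $P$ that is nearer to $y$, a contradiction. ∎

## 4. The complete algorithm.

The algorithm determines the binary digits of the position of each $x_i$ in a sorted list, starting with the most significant digit.

**Bisection-Algorithm**

**input:** An instance of GIMR (1.1).

**output:** An optimal solution.

1. Merge all breakpoints and all bounds $\ell_i,u_i$ into one sorted list without repetitions. Append larger numbers until its length $m$ is a power of two. Call the list $b_0<\dots<b_{m-1}$, and set $k_i:=0$ for all $i$.
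2. **for** $h:=m/2,\ m/4,\ \dots,\ 1$:
   - Find a best corner $y$ for the candidates $s_i=b_{k_i+h-1}$ and $t_i=b_{k_i+h}$.
   - Set $k_i:=k_i+h$ for every $i$ with $y_i=t_i$.
3. **return** $(b_{k_1},\dots,b_{k_n})$.

**Theorem 4.1.** *For $n\ge2$, Bisection-Algorithm solves GIMR (1.1) in $O((q+n)\log n)$ time. In particular, the time is $O(q\log n)$ when $q=\Omega(n)$.*

*Proof. Correctness.* We maintain the following invariant for a length $L$, which starts at $m$ and is halved in each round:

> Every $k_i$ is a multiple of $L$, and the product of the intervals $I_i=[b_{k_i},b_{k_i+L-1}]$ contains a minimizer of $F$.

It holds initially because $[b_0,b_{m-1}]^n$ contains the feasible box. Consider the round with $h=L/2$. Condition (a) of Lemma 3.1 holds because $s_i$ and $t_i$ are consecutive in the list. Condition (b) holds because equal values of $k_i$ give the same candidates, while distinct multiples of $L$ give disjoint intervals. By the lemma, some minimizer satisfies

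$$
x_i\in[b_{k_i},b_{k_i+h-1}]\ \text{ if } y_i=s_i,\qquad x_i\in[b_{k_i+h},b_{k_i+2h-1}]\ \text{ if } y_i=t_i.
$$

After the update of the $k_i$, this is the invariant for length $h$. At the end $L=1$, so the product is the single point returned, which is therefore optimal.

*Running time.* Let $N=q+2n$ and $r=N/n\ge2$. In $O(N)$ total time we insert $\ell_i,u_i$ into the breakpoint list of each function and tabulate the slopes and values of $f_i$ along that list. Merging the $n$ lists in pairs takes $\lceil\log n\rceil$ passes of $O(N)$ time each, and $m<2N$. So step 1 takes $O(N\log n)$ time.

A binary search in the table of $f_i$ evaluates it in $O(\log(q_i+2))$ time. By concavity, $\sum_i\log(q_i+2)\le n\log r$, so by (3.1) a round takes $O(n\log r)$ time. The number of rounds is

$$
\log m\le 1+\log n+\log r\le 3\log n\,\log r .
$$

Since $\log^2 r=O(r)$, step 2 takes $O(n\log^2 r\,\log n)=O(N\log n)$ time. ∎

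*Remark 4.2 (infinite bounds).* The theorem also holds if some bounds are infinite, provided an optimal solution exists. Choose $R>0$ at least as large as the absolute value of every breakpoint and finite bound. Suppose the largest coordinate of an optimal solution exceeds $R$, and move all coordinates with that value together. As long as their value stays above $R$ and above the other coordinates, the objective is affine in it, and hence constant by optimality. We may therefore lower them until they meet $R$ or another coordinate, and repeat. The same applies below $-R$. Thus the infinite bounds can be replaced by $\pm R$.

*Remark 4.3 (integer variables).* The integer version [5, Remark 6.3] has the same time bound, if it is feasible and rounding takes unit time. Replace the bounds by $\lceil\ell_i\rceil$ and $\lfloor u_i\rfloor$, and replace $f_i^{pl}$ by the linear interpolation of its values at the integers. The new function is convex and is computed in one scan, since its breakpoints are among the floors and ceilings of the old ones. If the list is padded with integers, every $b_k$ is an integer, and so is every coordinate of the output.

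## 5. Concluding remarks.

The bound of Hochbaum and Lu follows from one exchange argument, a two-state recurrence, and binary search. The path structure enters only in the recurrence (3.1), since section 2 and Lemma 3.1 hold for any set $A$ of ordered pairs. On a tree, a best corner is found by running the recurrence from the leaves to the root, with one minimum for each child. On a cycle, it is found by running the recurrence once for each candidate of $x_1$. Theorem 4.1 therefore also holds for trees and cycles, the two extensions suggested in [5, section 8].
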